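# The Price of Packetization in Weighted Unequal Error Protection over a Rayleigh Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weighted unequal error protection, a message is cut into $K$ packets and the code maximizes a weighted sum of packet success probabilities. Mahmood analyzed equal-size packets over quasi-static Rayleigh fading with receiver-only channel knowledge, and observed numerically that increasing $K$ has diminishing returns. We determine how much remains to be gained. The bits carry an arbitrary nonincreasing importance profile, packets consist of consecutive bits, and the blocklength tends to infinity under an expected power constraint. Loss is measured relative to an unlimited number of packets, in the worst case over profiles.

At fixed SNR and total rate, the loss is asymptotic to an explicit multiple of $K^{-1/2}$ for equal sizes. It is $\Theta(K^{-1})$ for the best sizes chosen without the profile, and $\Theta(K^{-2})$ for sizes tuned to it. The lower bounds hold for all channel codes, and superposition attains the upper bounds. Tuned sizes lose at most $1-e^{-1/e}$ for one packet and at most $((2+\pi)^2/96+o(1))/K^2$ for large $K$, uniformly over SNRs and over fading laws with a positive, continuous, nondecreasing hazard rate. Rayleigh fading at low SNR shows that both constants are sharp. If the code must also be chosen without the profile, the best fraction that can be guaranteed at all SNRs under Rayleigh fading is $c^\star\approx0.817$.

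**Index Terms.** Unequal error protection, fading, superposition coding, broadcast approach, minimax bounds.

## I. Introduction

An application knows which of its bits matter, while the network knows the channel. A multi-level reliability interface [2] connects the two through a small number of bit classes, each delivered with its own reliability. The designer of such an interface must fix the number of classes and decide how much freedom the application has in forming them.

Mahmood [1] studied the resulting channel coding problem for $K$ packets of equal size. He gave algorithms that optimize power-domain superposition (PDS) and time-sharing for given packet weights. His last experiment [1, Figs. 11 and 12] splits one message into $1,2,4,8$ and $16$ packets and finds diminishing improvements. This leaves open how far a $K$-packet design can be from the limit, and whether a better channel code or better packet sizes could close the gap. Our results include

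- the exact leading term, of order $K^{-1/2}$, of the worst-case loss of equal packets (Theorem 1),
- a profile-independent choice of sizes that loses at most $5/K$, with a lower bound of the same order (Theorem 2),
- the best SNR-independent guarantee for a code that knows only the order of the bits (Theorem 3),
- a loss of order $K^{-2}$ for tuned sizes, with sharp universal constants for $K=1$ and $K\to\infty$ (Theorems 4 and 5).

The channel is that of [1]:
$$\mathbf Y=H\mathbf X+\mathbf Z,\qquad \mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I_n),\qquad \mathbb E\|\mathbf X\|^2\le nP .$$
The coefficient $H$ is constant over the block and known only to the receiver. Random codebooks are allowed, and the expectation includes their randomness. Put $\sigma^2=\mathbb E|H|^2$, $\gamma=|H|^2/\sigma^2$ and $S=P\sigma^2$. Unless stated otherwise the fading is Rayleigh, so $\mathbb P(\gamma>\tau)=e^{-\tau}$.

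The message consists of independent uniform bits of total rate $\rho>0$, indexed by $t\in(0,\rho]$. An *importance profile* is a nonincreasing integrable function $d\ge0$ on $(0,\rho]$ with positive integral. A *packetization* $\mathcal P$ is a sequence $0=t_0<t_1<\dots<t_K\le\rho$. Packet $B_j$ has $\lceil nR_j\rceil$ bits and weight $d_j$, where
$$R_j=t_j-t_{j-1},\qquad d_j=\int_{t_{j-1}}^{t_j}d(t)\,\mathrm dt .$$
Bits beyond $t_K$ are discarded. Define
$$V(d,\mathcal P)=\limsup_{n\to\infty}\ \sup_{\text{codes}}\ \sum_{j=1}^K d_j\,\mathbb P(\widehat B_j=B_j),\qquad V^\star(d)=\sup_{\mathcal P}V(d,\mathcal P),$$
where the last supremum allows any finite number of packets. Let $\mathcal P_K^{\rm eq}$ have $t_j=j\rho/K$, which is the model of [1]. With $L(d,\mathcal P)=1-V(d,\mathcal P)/V^\star(d)$, we study
$$L_{\rm eq}(K)=\sup_dL(d,\mathcal P^{\rm eq}_K),\qquad L_{\rm fix}(K)=\inf_{\mathcal P}\sup_dL(d,\mathcal P),\qquad L_{\rm tun}(K)=\sup_d\inf_{\mathcal P}L(d,\mathcal P).$$
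The infima are over packetizations with at most $K$ packets. In all three cases the channel code may depend on $d$. Requiring strictly decreasing weights, as in [1], would not change these quantities, since $V$ and $V^\star$ are $1$-Lipschitz in $d\in L^1$.

For a constant profile and large $\rho$, $V^\star$ is proportional to the expected rate of the continuous broadcast approach of Shamai and Steiner [3]. Numerical work has long indicated that a few layers come close to it [4], [5, Sec. 2.2]. Algorithms are available for layered utility and distortion objectives [6]–[8], and the effect of the number of layers on the high-SNR distortion exponent was studied in [9]. We know of no earlier bound on the loss of $K$ layers that is uniform in both the SNR and the utility, and no earlier minimax lower bound.

Several of our tools are classical. The converse in Lemma 2 combines Bergmans' argument [10] with the Gaussian Poincaré inequality, which Fong and Tan [11] used for the broadcast strong converse. Theorems 4 and 5 use companding and dithering from quantization theory [12]. A $K^{-2}$ law for finitely many priority classes also appears in economics [13]. The reduction to prefix sums in Theorem 3 is the approximate majorization idea of [14].

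Section II collects the coding lemmas. Sections III and IV state the results, and Section V illustrates them. Sections VI and VII prove the theorems. The appendices prove the lemmas of Section II.

## II. Preliminaries

Write $\mathbb P(\gamma>\tau)=e^{-\Lambda(\tau)}$. We call the fading law *IHR* if $\Lambda(0)=0$ and the hazard rate $h=\Lambda'$ is positive, continuous and nondecreasing on $(0,\infty)$. This class contains Rayleigh, Rician and Nakagami-$m$ ($m\ge1$) fading. The lemmas of this section hold for every IHR law. Define
$$g(y)=e^{-\Lambda(1/y)},\quad g(0)=0,\qquad z(\tau)=\tau h(\tau).$$
The function $z$ increases strictly from $0$ to $\infty$, and $yg'(y)=z(1/y)g(y)$. Let $x_0$ solve $z(1/x_0)=1$. For Rayleigh fading, $g(y)=e^{-1/y}$, $z(\tau)=\tau$ and $x_0=1$.

We often index the bits by
$$u=u(t)=\frac{2^t-1}{S},\qquad u_\rho=u(\rho),\qquad u_*=\min\{1,u_\rho\}.$$
In this coordinate the importance density is $w(u(t))=d(t)/u'(t)$, which is strictly decreasing where it is positive. Packet $j$ occupies $I_j=(u_{j-1},u_j]$, where $u_j=u(t_j)$, and $I_j$ has length $\ell_j$. A *level function* is a nonnegative function of $t$, or equivalently of $u$. A packet at level $y$ is meant to be decoded whenever $\gamma>1/y$.

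**Lemma 1 (PDS).** If $y_1\ge\dots\ge y_K\ge0$ and $\sum_j\ell_jy_j\le1$, then PDS achieves limiting success probabilities at least $g(y_1),\dots,g(y_K)$.

**Lemma 2 (Converse).** Let $\mathcal Y$ be the set of level functions that are constant on each packet and zero on discarded bits. Let $y^\downarrow$ be the nonincreasing rearrangement of $y$ in the variable $t$, and put
$$C(y)=\int_0^\infty u\big(|\{t:y(t)>r\}|\big)\,\mathrm dr=\int y^\downarrow\,\mathrm du .$$
For every $\lambda>0$,
$$V(d,\mathcal P)\le\lambda+\sup_{y\in\mathcal Y}\Big[\int d(t)g(y(t))\,\mathrm dt-\lambda C(y)\Big]\le\lambda+\sup_{y\in\mathcal Y}\int\big[w\,g(y^\downarrow)-\lambda y^\downarrow\big]\,\mathrm du.\tag{1}$$

**Lemma 3 (Optimal levels).** For each profile there are $\lambda>0$ and a nonincreasing level function $x$ such that $\int x\,\mathrm du=1$ and $x(u)$ maximizes $w(u)g(y)-\lambda y$ over $y\ge0$. On an interval $(0,U)$ we have $x>x_0$ and $w\,g'(x)=\lambda$, and $x=0$ beyond $U$. Moreover,
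$$V^\star(d)=\int w\,g(x)\,\mathrm du=\max\Big\{\int w\,g(y)\,\mathrm du:\ y\ge0,\ \int y\,\mathrm du\le1\Big\}.\tag{2}$$

*Proof:* See Appendices A, B and C, respectively.

Scaling $d$ does not affect the loss, so we usually arrange that $\lambda=1$. On $(0,U)$ define $\tau=1/x$, $z=z(\tau)\in(0,1)$, and the probability measure
$$\mathrm d\nu=\frac{w\,g(x)}{V^\star}\,\mathrm du=\frac{x}{zV^\star}\,\mathrm du.\tag{3}$$
For Rayleigh fading, $V^\star=\int x^2\,\mathrm du\ge1$ and $U\le u_*$.

## III. Main Results on Profile-Independent Designs

Let $f$ be the optimal level function of a constant profile. Explicitly, $f(u)>1$ solves $f^2e^{1/f}=a/(1+Su)$ wherever the right side exceeds $e$, and $f=0$ elsewhere. The constant $a$ is fixed by $\int_0^{u_\rho}f\,\mathrm du=1$. Put $M_0=\int f^2\,\mathrm du$. As in [1], let
$$\theta=\frac{2^{\rho/K}-1}{S}.$$

**Theorem 1 (Equal sizes).** For Rayleigh fading and fixed $\rho,S>0$,
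$$L_{\rm eq}(K)=\sqrt{\theta/M_0}+O(1/K)=\sqrt{\frac{\rho\ln2}{SM_0K}}+O(1/K).$$

The lower bound comes from a short header that carries half of the value, followed by a payload of constant importance. Equal packets force the header to share its protection with many payload bits.

**Theorem 2 (Fixed sizes).** For Rayleigh fading and all $\rho,S,K$, the packetization $u_j=u_*(j/K)^3$ with PDS loses at most $5/K$ for every profile. Conversely, there is $c=c(\rho,S)>0$ such that $L_{\rm fix}(K)\ge c/K$ for all $K$.

We do not determine the leading constant of $L_{\rm fix}$.

Next we deny the profile to the channel code as well. Call $c$ *obliviously achievable* if one packetization, of any finite size, and one code sequence give $\liminf_n\sum_jd_j\mathbb P(\widehat B_j=B_j)\ge cV^\star(d)$ for every $d$. Define
$$\psi(p)=\begin{cases}ep,&p\le1/e,\\1/\ln(1/p),&p>1/e.\end{cases}$$
Let $c^\star\approx0.817$ be the unique solution in $(1/e,1)$ of
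$$\int_0^1\psi\big(c(1-v)e^{-v}\big)\,\mathrm dv=1.\tag{4}$$
The left side is continuous and increasing in $c$, equals $1/e$ at $c=1/e$, and diverges as $c\uparrow1$.

**Theorem 3 (Fixed sizes and fixed code).** For Rayleigh fading and all $\rho,S$, every $c<c^\star$ is obliviously achievable by PDS. If $2^\rho-1\ge S$, no $c>(1+S)c^\star$ is obliviously achievable by any code. Hence $c^\star$ is the supremum of the guarantees valid at all SNRs and rates.

## IV. Main Results on Tuned Packet Sizes

Define
$$\kappa=\frac{(2+\pi)^2}{96}=0.2753\ldots$$

**Theorem 4 (Universal guarantee).** There is an absolute sequence $\varepsilon_K\to0$ with the following property. For every IHR law and all $\rho,S,d,K$, PDS with at most $K$ suitably chosen packets achieves at least the fraction
$$\max\Big\{e^{-1/e},\ e^{-1/K^2},\ 1-\frac{\kappa+\varepsilon_K}{K^2}\Big\}$$
of $V^\star(d)$.

**Theorem 5 (Sharpness).** For Rayleigh fading the following hold.

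1. $\sup_{\rho,S}L_{\rm tun}(1)=1-e^{-1/e}$.
2. If $S\le\pi/4$ and $2^\rho-1\ge S$, then $K^2L_{\rm tun}(K)\to\kappa$.
3. For all fixed $\rho,S>0$, $L_{\rm tun}(K)=\Theta(K^{-2})$.

Thus Rayleigh fading is least favorable among IHR laws, both for one packet and for many. At fixed $\rho$ and $S$ under Rayleigh fading, guaranteeing loss $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ equal packets, $\Theta(\varepsilon^{-1})$ packets of the best fixed sizes, or $\Theta(\varepsilon^{-1/2})$ tuned packets.

## V. Numerical Comparison

Theorem 4 gives the following guarantees, rounded down.

| Tuned packets | 1 | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| Fraction of $V^\star$ | 0.692 | 0.778 | 0.894 | 0.939 | 0.984 | 0.996 |

For comparison, take $K=16$ and $\rho=1.6$, as in the last experiment of [1], and let $S=1$. Then $M_0\approx1.295$ and $\theta\approx0.0718$. For the header profile of Section VI-B, the bound (7) evaluates to about $2.28$, while $V^\star$ approaches at least $2M_0\approx2.59$. Sixteen equal packets can therefore lose more than $11\%$ under every channel code. Three tuned packets never lose more than $10.6\%$.

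## VI. Proof of Theorems 1, 2 and 3

Throughout this section the fading is Rayleigh.

### A. A bound for a prescribed packetization

**Lemma 4.** Scale $d$ so that $\lambda=1$, and suppose $u_K\ge U$. Put $M=V^\star(d)$, $a_j=\int_{I_j}x^2\,\mathrm du$ and $\Delta=\sum_j\sqrt{\ell_ja_j}-1$. Then $\Delta\ge0$, and PDS gives
$$L(d,\mathcal P)\le\frac{2\Delta+\Delta^2}{M},\qquad \Delta\le\sqrt{\ell_1a_1}+\frac14\sum_{j<K}(\ell_{j+1}-\ell_j)\,x(u_j).\tag{5}$$

*Proof:* Cauchy–Schwarz gives $\Delta\ge0$. The levels $y_j=\sqrt{a_j/\ell_j}/(1+\Delta)$ satisfy the conditions of Lemma 1. Let $y$ be the corresponding step function. Since $\mathrm d\nu=x^2\,\mathrm du/M$, Jensen's inequality shows that these levels retain at least the fraction
$$\int e^{1/x-1/y}\,\mathrm d\nu\ge\exp\Big(\frac1M-\frac{(1+\Delta)^2}{M}\Big)$$
of $V^\star$. This proves the first bound.

For the second, we use the following inequality (cf. [15]). If $X\in[p,p+4c]$ with $p\ge0$, then $\sqrt{\mathbb EX^2}\le\mathbb EX+c$. Indeed, with $m=\mathbb EX-p$,
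$$\operatorname{Var}X\le m(4c-m)\le2cm+c^2\le2c\,\mathbb EX+c^2 .$$
Applying it on each $I_j$ with $j\ge2$ gives
$$\Delta\le\sqrt{\ell_1a_1}-\int_{I_1}x\,\mathrm du+\frac14\sum_{j\ge2}\ell_j\big(x(u_{j-1})-x(u_j)\big).$$
Summation by parts and $\ell_1x(u_1)\le\int_{I_1}x\,\mathrm du$ finish the proof. ∎

### B. Proof of Theorem 1

*Upper bound.* Let $R=\rho/K$. Then $\ell_1=\theta$ and $\ell_{j+1}-\ell_j=(2^R-1)\ell_j$. Since $\sum_j\ell_jx(u_j)\le1$, (5) gives $\Delta\le\sqrt{\theta a_1}+(2^R-1)/4$. Using $a_1\le M$ and $M\ge1$, we obtain
$$L(d,\mathcal P_K^{\rm eq})\le\frac{2\sqrt{\theta a_1}}{M}+O(1/K)\tag{6}$$
uniformly in $d$.

Let $d^0$ be the constant profile scaled to have multiplier $1$. The difference $d-d^0$ is nonincreasing, and the optimal level is a nondecreasing function of $w$. Hence $x\ge f$ before some point $u_c$ and $x\le f$ after it. Since $f$ is nonincreasing and $\int(x-f)\,\mathrm du=0$,
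$$\int f(x-f)\,\mathrm du=\int\big(f-f(u_c)\big)(x-f)\,\mathrm du\ge0 .$$
Put $F=\sup f<\infty$, and note that $\int_{I_1}x\,\mathrm du\le\sqrt{\theta M}$. Then
$$M-a_1\ge\int_{u>u_1}(2fx-f^2)\,\mathrm du\ge M_0-2F\sqrt{\theta M}.$$
Consequently,
$$2\sqrt{\theta a_1}\le\sqrt{\theta/M_0}\,(a_1+M_0)\le\sqrt{\theta/M_0}\,\big(M+2F\sqrt{\theta M}\big).$$
Substitution in (6) proves the upper bound.

*Lower bound.* For $\epsilon<R$, let $d^\epsilon=d^0+(M_0/\epsilon)\mathbf 1_{(0,\epsilon]}$. In (2), give the header level $\epsilon^{-1/2}$ and the remaining bits the levels $(1-u(\epsilon)\epsilon^{-1/2})f$. This shows that $\liminf_{\epsilon\to0}V^\star(d^\epsilon)\ge2M_0$.

Now apply (1) with $\lambda=1$. The packets have equal sizes, so $y^\downarrow$ is again constant on each packet. By Lemma 3 for $d^0$, packets $2,\dots,K$ contribute at most $M_0-1$. Therefore
$$V(d^\epsilon,\mathcal P_K^{\rm eq})\le M_0+\sup_{y\ge0}\big[(M_0+d^0R)g(y)-\theta y\big].\tag{7}$$
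Since $g(y)\le1-1/(1+y)$, the right side is at most $2M_0-2\sqrt{M_0\theta}+\theta+d^0R$. Letting $\epsilon\to0$ proves the lower bound. ∎

### C. Proof of Theorem 2

*Upper bound.* Here $\ell_j=u_*(3j^2-3j+1)/K^3\ge u_*j^2/K^3$ and $\ell_{j+1}-\ell_j=6ju_*/K^3$. Since $\sum_j\ell_jx(u_j)^2\le M$, Cauchy–Schwarz and (5) give
$$\Delta\le\sqrt M\,K^{-3/2}\Big(1+\tfrac32\sqrt{K-1}\Big)\le\frac{\sqrt{13M}}{2K}.$$
The loss is at most $\sqrt{13}/K+13/(4K^2)$, which is below $5/K$ for $K\ge3$. For $K\le2$ the claim is trivial.

*Lower bound.* Fix $s_0\le\rho$ so small that $2^{s_0}u(s_0)^2\le g'(2)$. Consider the profiles $d=\mathbf 1_{(0,s]}$ with $s\in[s_0/2,s_0]$, and let $\lambda$ be the multiplier of $d$.

The optimal level is at least $1/u(s)$ at some point of $(0,s]$. At that point $\lambda u'=g'(x)\le u(s_0)^2$. Hence $\lambda u'(t)\le g'(2)$, and so $x\ge2$, throughout $(0,s]$. The optimal level is also at most $1/u(s)$ at some point, which gives
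$$\lambda\ge\lambda_0:=\frac{g'(1/u(s_0/2))}{u'(s_0)}>0 .$$

Given $\mathcal P$, put $\delta=s_0/(4K+4)$. Choose $s$ so that $(s-\delta,s+\delta)$ lies in $[s_0/2,s_0]$ and contains no $t_j$. Any $y\in\mathcal Y$ takes a constant value $\bar y$ on this interval. Let $\tilde y=y\mathbf 1_{(0,s]}$. Convexity of $u$ gives $C(y)\ge C(\tilde y)+u'(0)\delta\bar y$. Thus
$$\lambda+\int_0^sg(y)\,\mathrm dt-\lambda C(y)\le\lambda+\int_0^s\big[g(\tilde y^\downarrow)-\lambda u'\tilde y^\downarrow\big]\,\mathrm dt-\lambda u'(0)\delta\bar y .$$
The first two terms on the right total at most $V^\star$, by Lemma 3. If $\bar y>1$, the last term subtracts at least $\lambda_0u'(0)\delta$.

If $\bar y\le1$, then $\tilde y^\downarrow\le1$ on a subset of $(0,s]$ of measure at least $\delta$. There the integrand is at most $g(1)-\lambda u'$. This is below its value at level $2$ by at least $g(2)-g(1)-g'(2)>0$.

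In both cases the bound is at most $V^\star-c'\delta$, where $c'>0$ depends only on $\rho$ and $S$. Since $V^\star\le s_0$, (1) proves the claim. ∎

### D. Proof of Theorem 3

Let $Q(v)=ve^{-v}$ for $v\le1$, and $Q(v)=1/e$ for $v>1$. Every level function with $\int y\,\mathrm du\le1$ satisfies
$$\int_0^vg(y)\,\mathrm du\le Q(v).\tag{8}$$
For $v\le1$ this follows because the tangent to $g$ at $1/v$ lies above $g$. For $v>1$ it follows from $g(y)\le y/e$.

Define $v_0$ by $c^\star Q'(v_0)=1/e$, and put $v_1=v_0+ec^\star(1/e-Q(v_0))$. Since $c^\star Q'\le1/e$ beyond $v_0$, we have $v_1\le1$. Define a nonincreasing function $y^\star$ by
$$g(y^\star)=c^\star Q'\ \text{ on }(0,v_0],\qquad y^\star=1\ \text{ on }(v_0,v_1],\qquad y^\star=0\ \text{ beyond }v_1 .$$
Equation (4) says that $\int_0^1y^\star\,\mathrm du=1$. By construction,
$$\int_0^vg(y^\star)\,\mathrm du\ge c^\star Q(v),\quad\text{with equality for }v\le v_0\text{ and }v=1.\tag{9}$$

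*Achievability.* Every density $w$ is a nonnegative mixture of the indicators $\mathbf 1_{(0,v]}$, $v\le u_\rho$. By (2), (8) and (9), the restriction of $y^\star$ to $(0,u_\rho]$ has value at least $c^\star V^\star(d)$ for every $d$. On its support, $g(y^\star)\in[1/e,c^\star]$. We can therefore round $y^\star$ down to finitely many levels while reducing $g(y^\star)$ by a factor arbitrarily close to $1$. Lemma 1 then applies.

*Converse.* Let $\bar w=1/g'(y^\star)$ on $(0,v_0]$, $\bar w=e$ on $(v_0,1]$, and $\bar w=0$ beyond $1$. Then $\bar w=\int\mathbf 1_{(0,v]}\,\mu(\mathrm dv)$ for a finite measure $\mu$ on $(0,v_0]\cup\{1\}$. The level $y^\star$ maximizes $\bar wg(y)-y$ pointwise. Hence every $y$ with $\int y\,\mathrm du\le1$ satisfies
$$\int\bar w\,g(y)\,\mathrm du\le\int\bar w\,g(y^\star)\,\mathrm du=c^\star\int Q\,\mathrm d\mu .$$

For $v\le1\le u_\rho$, consider the profile $d^v(t)=u'(0)\mathbf 1\{u(t)\le v\}$. Its density is $\mathbf 1_{(0,v]}/(1+Su)$, so $V^\star(d^v)\ge Q(v)/(1+S)$. The mixture $d=\int d^v\mu(\mathrm dv)$ has density at most $\bar w$.

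The value of a fixed code is linear in the profile. If $c$ is obliviously achievable, Fatou's lemma therefore gives
$$\frac{c}{1+S}\int Q\,\mathrm d\mu\le V^\star(d)\le c^\star\int Q\,\mathrm d\mu .\qquad∎$$

## VII. Proof of Theorems 4 and 5

In Subsections A–C the fading law is an arbitrary IHR law.

### A. One packet

Let $D(v)=\int_0^vw\,\mathrm du$, extended as a constant beyond $u_\rho$. This function is concave. By Lemma 1, one packet achieves $V_1=\max_vD(v)e^{-\Lambda(v)}$.

Let $v_1>0$ be a maximizer, and write $\Lambda_1,h_1,z_1$ for the values of $\Lambda,h,z$ there. The differentiable function $V_1e^{\Lambda}$ touches $D$ from above at $v_1$, so its tangent supports $D$:
$$D(v)\le V_1e^{\Lambda_1}(1-z_1+h_1v).$$
Setting $v=0$ shows that $z_1\le1$. Convexity of $\Lambda$ gives $\Lambda_1\le z_1$ and
$$\frac{g(y)}{y}\le\sup_{\tau>0}\tau e^{-\Lambda_1+z_1-h_1\tau}=\frac{e^{z_1-\Lambda_1-1}}{h_1}.$$
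Since $x$ is nonincreasing and has integral $1$,
$$V^\star=\int_0^1D\big(|\{u:g(x(u))>p\}|\big)\,\mathrm dp\le V_1e^{z_1}\big(1-z_1+e^{-1}\big)\le V_1e^{1/e}.$$

### B. The bound $e^{-1/K^2}$

Partition the range $(0,1)$ of $z$ into intervals. Since $z$ is nondecreasing in $u$, their nonempty preimages form consecutive packets. Give each packet $I$ the level $\bar x=|I|^{-1}\int_Ix\,\mathrm du$. These levels satisfy the conditions of Lemma 1.

Fix a packet on which $z\in[a,b]$, and let $\mathbb E$ denote expectation under $\nu(\cdot\mid I)$. Put
$$\bar\tau=1/\bar x,\qquad \bar z=z(\bar\tau)\in[a,b],\qquad \eta=h(\bar\tau)(\tau-\bar\tau).$$
We use three facts.

1. $\mathbb E[z\eta]=0$. This is the identity $\int_I(\bar x-x)\,\mathrm du=0$, rewritten using (3).
2. The packet retains the fraction $\mathbb Ee^{\Lambda(\tau)-\Lambda(\bar\tau)}\ge\mathbb Ee^\eta$ of its share of $V^\star$. The inequality is convexity of $\Lambda$.
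3. $\eta$ lies between $0$ and $z-\bar z$, because $h$ is nondecreasing.

We claim the following bound, which is of the type in [16]:
$$-\mathbb E\eta\le(\sqrt b-\sqrt a)^2.\tag{10}$$
If $a=0$, it follows from Fact 3. Otherwise put $m=a+b-\bar z\in[a,b]$. Fact 1 gives $-\mathbb E\eta=\mathbb E[\eta(z-m)]/m$, and Fact 3 gives
$$\eta(z-m)\le\max\{0,(z-\bar z)(z-m)\}\le(b-m)(m-a).$$
The last step holds because the quadratic is convex and takes this value at both $z=a$ and $z=b$. Finally, $(b-m)(m-a)/m=a+b-m-ab/m\le(\sqrt b-\sqrt a)^2$, which proves (10).

Choose the endpoints $(j/K)^2$ for $0\le j\le K$. By Fact 2, Jensen's inequality and (10), every packet retains at least the fraction $e^{-1/K^2}$.

### C. The constant $\kappa$

Define
$$\phi(z)=\int_0^z\sqrt{\frac{2-r}{r}}\,\mathrm dr,\qquad \Phi=\phi(1)=1+\frac\pi2,$$
so that $\kappa=\Phi^2/24$. Fix $a_0\in(0,1)$. Consider a packet as above with $a\ge a_0$ and $b-a\le s$. Implied constants below depend only on $a_0$.

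Since $|\eta|\le s$, we have $e^\eta\ge1+\eta+(1-s)\eta^2/2$. Fact 1 gives $-\mathbb E\eta=\operatorname{Cov}(z,\eta)/\mathbb Ez$.

On this packet, $\eta$ is a $(b/a)$-Lipschitz function of $z$. Indeed, $z(\tau')-z(\tau)\ge h(\tau)(\tau'-\tau)$ for $\tau'>\tau$, and $h(\bar\tau)/h(\tau)\le b/a$. Hence $\operatorname{Var}\eta=r^2\operatorname{Var}z$ for some $r\in[0,b/a]$. The function $r/a-r^2/2$ increases on $[0,1/a]$, so
$$1-\mathbb Ee^\eta\le\Big(\frac ra-\frac{(1-s)r^2}{2}\Big)\operatorname{Var}z\le\Big(\frac1b-\frac12+O(s)\Big)\operatorname{Var}z\le\Big(\frac12+O(s)\Big)\operatorname{Var}\phi(z).\tag{11}$$
The last step uses $\phi'^2\ge2/b-1\ge1$ on $[a,b]$.

Now let $s=\Phi/N$ for an integer $N$. Partition $(a_0,1)$ using a grid of spacing $s$ in the coordinate $\phi(z)$, with a uniformly random offset. This gives at most $N+1$ cells, each of $z$-length at most $s$.

For each $z$, the squared distance from $\phi(z)$ to the midpoint of its untruncated grid cell has mean $s^2/12$. A variance is at most the mean squared distance to any point. By (11), some offset therefore makes the total relative loss in these cells at most
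$$\big(\tfrac1{24}+O(s)\big)s^2\,\nu(z>a_0).$$

Partition $(0,a_0]$ into $\lceil5\sqrt{a_0}/s\rceil$ cells of length at most $s/5$ in the coordinate $\sqrt z$. By (10), each loses at most the fraction $s^2/25$ of its share.

We have used at most $N(1+5\sqrt{a_0}/\Phi)+2$ packets and lost at most $(\kappa+O(1/N))/N^2$. These estimates do not depend on the fading law, $\rho$, $S$ or $d$. Letting $N\to\infty$ and then $a_0\to0$ completes the proof of Theorem 4. ∎

### D. Proof of Theorem 5

The fading is now Rayleigh. All upper bounds on the loss follow from Theorem 4.

*Part 1.* Choose $\rho$ so that $u_\rho=1$, and let
$$d=u'(0)+\frac{1-1/e}{\epsilon}\mathbf 1_{(0,\epsilon]} .$$
A single packet ending at $u=v\le1$ has weight $d_1\le1-1/e+v\le e^{v-1/e}$. Applying (1) with $\lambda=d_1g'(1/v)/v$ gives $V\le d_1e^{-v}\le e^{-1/e}$.

In (2), give the header level $\epsilon^{-1/2}$ and the other bits a level tending to $1$. This yields
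$$\liminf_{\epsilon\to0}V^\star(d)\ge1-\frac1e+\frac{\ln(1+S)}{eS}.$$
The right side tends to $1$ as $S\to0$, which proves Part 1.

*A general lower bound.* Scale $d$ so that $\lambda=1$. In (1), $y^\downarrow$ takes at most $K+1$ values. Comparing the integrand with its pointwise maximum gives
$$L(d,\mathcal P)\ge\inf_{y\in\mathcal Y}\int E(\tau,y^\downarrow)\,\mathrm d\nu,\qquad E(\tau,y)=1-e^\tau g(y)+\tau(\tau y-1).$$
For $\tau\in(0,1)$, the function $E(\tau,\cdot)$ is nonnegative, vanishes only at $1/\tau$, and tends to infinity as $y\to\infty$. Near its zero,
$$E(\tau,1/\hat\tau)=\tfrac12(2/\tau-1)(\hat\tau-\tau)^2+O(|\hat\tau-\tau|^3).$$
Fix a compact interval $J\subset(0,1)$ and $\epsilon>0$. By this expansion and compactness, there is $c>0$ such that, for all $\tau\in J$ and $y\ge0$,
$$E(\tau,y)\ge\frac{1-\epsilon}{2}\min\Big\{c,\ \big(\phi(\tau)-\phi(\min\{1,1/y\})\big)^2\Big\}.$$

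Suppose the law of $\phi(\tau)$ under $\nu$ has density at least $p$ on $\phi(J)$, and let $A$ be the length of $\phi(J)$. The points within distance $r$ of $K+1$ given points have measure at most $2r(K+1)$. For all large $K$ and every $\mathcal P$, it follows that
$$L(d,\mathcal P)\ge\frac{(1-\epsilon)p}{2}\int_0^{\sqrt c}2r\big(A-2r(K+1)\big)^+\,\mathrm dr=\frac{(1-\epsilon)pA^3}{24(K+1)^2}.\tag{12}$$

*Part 3.* For a constant profile, $f$ is smooth with a nonzero derivative on $(0,U)$. Hence (12) applies with some $p,A>0$.

*Part 2.* We construct a profile for which $\phi(\tau)$ is uniform. For $\tau\in(0,1)$, put
$$u=\frac4\pi\int_0^\tau r\sqrt{r(2-r)}\,\mathrm dr,\qquad x=\frac1\tau,\qquad w=\frac{e^\tau}{\tau^2}.$$
Set $w=x=0$ beyond the endpoint $U=1-4/(3\pi)$, which is less than $u_\rho$. Then $w$ is integrable, $wg'(x)=1$ on $(0,U)$, and
$$\int x\,\mathrm du=\frac4\pi\int_0^1\sqrt{\tau(2-\tau)}\,\mathrm d\tau=1 .$$
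The profile $d=wu'$ is nonincreasing, because $u'(t)$ is proportional to $1+Su$ and
$$-\frac{\mathrm d\ln w}{\mathrm du}=\frac\pi4\,\frac{\sqrt{2-\tau}}{\tau^{5/2}}\ge\frac\pi4\ge\frac{S}{1+Su}.$$
Thus $x$ is the optimal level function of $d$, with multiplier $1$.

Finally, $\mathrm d\nu$ is proportional to $x^2\,\mathrm du=(4/\pi)\phi'(\tau)\,\mathrm d\tau$. So $\phi(\tau)$ is uniform on $(0,\Phi)$. In (12), take $p=1/\Phi$ and let $K\to\infty$, then $A\uparrow\Phi$ and $\epsilon\downarrow0$. This gives $\liminf_KK^2L_{\rm tun}(K)\ge\Phi^2/24=\kappa$. ∎

## Appendix A: Proof of Lemma 1

This is the change of variables of [1, Lemma 4] with unequal rates; see also [8]. Multiplying the output by $\sigma/H$ gives a Gaussian channel with power constraint $S$ and noise variance $1/\gamma$. The distribution function of this variance is $g$.

Put $\beta_K=0$ and $\beta_{j-1}=2^{R_j}\beta_j+(2^{R_j}-1)y_j$. Give packet $j$ an independent Gaussian codebook of power $\beta_{j-1}-\beta_j$. The total power is $\beta_0=S\sum_j\ell_jy_j\le S$.

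If $1/\gamma<y_j$, every packet $i\le j$ has signal-to-interference-plus-noise ratio greater than $2^{R_i}-1$ under successive cancellation. These packets are then decoded with probability tending to one. Dominated convergence completes the proof. ∎

## Appendix B: Proof of Lemma 2

The second inequality in (1) is the rearrangement inequality. For the first, use the normalized channel of Appendix A, and let $\Gamma\ge0$ be the first supremum in (1). For a message $b$, put $\mathsf e(b)=\|\mathbf X(b)\|^2/(nS)$. We show that every sequence of deterministic codes, with no power constraint, satisfies
$$\sum_jd_j\mathbb P(\widehat B_j=B_j)-\lambda\,\mathbb E\,\mathsf e(B)\le\Gamma+o(1).$$
Since the sequence is arbitrary, the bound is uniform over codes and can be averaged over random codebooks.

*Assigning levels.* We may assume maximum a posteriori decoding of each packet, so its success probability is nonincreasing in the noise variance. Fix $N$, and define $r_k$ by $g(r_k)=k/N$ for $1\le k<N$. Let $y_j(b)$ be the largest $r_k$ at which packet $j$ is decoded with probability at least $1/N$ given $b$. Set $y_j(b)=0$ if there is none. An upper Riemann sum gives
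$$\mathbb P(\widehat B_j=B_j)\le\mathbb E\,g(y_j(B))+2/N .$$

Messages with $\lambda\mathsf e(b)>\sum_jd_j$ have $\sum_jd_jg(y_j(b))-\lambda\mathsf e(b)\le0\le\Gamma$. Classify the other messages by $y(b)$ and $\bar{\mathsf e}=\lceil N\mathsf e(b)\rceil/N$. The number of classes is bounded in $n$, so those of probability below $1/n$ contribute $o(1)$. It suffices to prove
$$C(y)\le\bar{\mathsf e}+o(1)\tag{13}$$
for each remaining class, and then let $N\to\infty$. From now on, $B$ is uniform on one such class.

*Small equivocation.* Fix $j$ with $y_j>0$, and let $\mathbf Y$ be the output at noise variance $y_j$. Put
$$\imath_b(\mathbf v)=-\ln\mathbb P(B_j=b_j\mid\mathbf Y=\mathbf v).$$
Its gradient is $2/y_j$ times a difference of two posterior means of $\mathbf X$. Hence $\imath_b$ is $O(\sqrt n)$-Lipschitz. The Gaussian Poincaré inequality bounds the variance of a Lipschitz function of standard Gaussian noise by its squared Lipschitz constant. Thus $\operatorname{Var}(\imath_b(\mathbf Y)\mid B=b)\le c_1n$. Also $\imath_b(\mathbf 0)=O(n)$, so $\mathbb E[\imath_b(\mathbf Y)\mid B=b]=O(n)$ uniformly in $b$.

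For any decoder, conditioning on $\mathbf Y$ gives
$$\mathbb P\big(\widehat B_j=B_j,\ \imath_B(\mathbf Y)>\sqrt n\big)\le e^{-\sqrt n}.$$
Suppose $\mathbb E[\imath_b(\mathbf Y)\mid B=b]>\sqrt n+\sqrt{2Nc_1n}$. By Chebyshev's inequality and the definition of $y_j$, the displayed event then has probability at least $1/(2N)$ given $b$. Such messages have total probability at most $2Ne^{-\sqrt n}$. Therefore the conditional entropy satisfies $\mathsf H(B_j\mid\mathbf Y)=O(\sqrt n)$.

*Entropy powers.* Relabel the packets so that the positive levels are $y_1\ge\dots\ge y_k$. Since the class has probability at least $1/n$,
$$\mathsf H(B_j\mid B_1,\dots,B_{j-1})\ge nR_j-\log_2n .$$
With $\mathsf h$ denoting differential entropy in bits, define
$$N_j(r)=(\pi e)^{-1}2^{\mathsf h(\mathbf X+\sqrt r\,\mathbf Z\mid B_1,\dots,B_j)/n}.$$
The two entropy estimates imply $N_{j-1}(y_j)\ge2^{R_j-o(1)}N_j(y_j)$. The conditional entropy power inequality [10] says that $N_j(r)-r$ is nonnegative and nondecreasing in $r$.

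Put $\beta_{j-1}=N_{j-1}(y_j)-y_j$ for $j\le k$, and $\beta_k=0$. Then
$$\beta_{j-1}\ge2^{R_j-o(1)}(\beta_j+y_j)-y_j .$$
Iterating gives $\beta_0\ge S\,C(y)-o(1)$. The Gaussian maximum entropy bound gives $\beta_0\le S\bar{\mathsf e}$. This proves (13). ∎

## Appendix C: Proof of Lemma 3

The ratio $g(y)/y$ increases up to $x_0$, where it equals $g'(x_0)$, and then decreases. On $[x_0,\infty)$, the derivative $g'(y)=z(1/y)g(y)/y$ decreases strictly to zero. Hence $wg(y)-\lambda y$ is maximized at $0$ if $wg'(x_0)\le\lambda$. Otherwise it is maximized at the unique $y>x_0$ with $wg'(y)=\lambda$.

Call this maximizer $x_\lambda(u)$. It is nonincreasing in $u$ and at most $w/\lambda$. The set where $wg'(x_0)=\lambda$ has measure zero, so $\int x_\lambda\,\mathrm du$ is continuous in $\lambda$. This integral tends to $\infty$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Choose $\lambda$ so that it equals $1$, and put $x=x_\lambda$.

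Pointwise optimality proves the second equality in (2). Together with (1), it also gives $V^\star\le\int wg(x)\,\mathrm du$. For the reverse inequality, approximate $x$ from below by nonincreasing step functions and apply Lemma 1. ∎
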